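# On the gap between spherical designs and the linear programming bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that Delsarte's linear programming bound underestimates the size of spherical designs by a factor exponential in the dimension, in two asymptotic regimes. Let $N(n,k)$ be the least size of a design of strength $k$ on $S^{n-1}$, positive weights allowed, and let $N_{LP}(n,k)$ be the optimum of the linear program.

When $n$ goes to infinity and $k/n$ stays between two positive constants, $N(n,k)\ge e^{cn}N_{LP}(n,k)$, with $c>0$ depending on these constants.

When $n$ is fixed and sufficiently large, and $k$ goes to infinity, the same inequality holds with an absolute constant $c>0$.

## 1 Introduction

A probability measure on the unit sphere $S^{n-1}$ is a *design of strength $k$* if it integrates all polynomials of degree at most $k$ as the uniform measure does. Let $N(n,k)$ be the least size of the support of such a measure. Spherical designs in the usual sense have equal weights, so our lower bounds apply to them.

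Let $\sigma$ be the probability measure on $[-1,1]$ with density $w(t)$ proportional to $(1-t^2)^{(n-3)/2}$. Let $P_j$ be its orthogonal polynomials, with $P_j(1)=1$. Then $d_j=1/\int P_j^2\,d\sigma$ is the dimension of the spherical harmonics of degree $j$. For $F\in L^1(\sigma)$ put $F_j=d_j\int FP_j\,d\sigma$. Delsarte, Goethals and Seidel [5] proved that

$$N(n,k)\ge N_{LP}(n,k):=\sup\Big\{F(1):\ F=\sum F_jP_j\ge0,\ \sum|F_j|<\infty,\ F_0=1,\ F_j\le0\text{ for }j>k\Big\}.\tag{1}$$

Their explicit bound, and its improvement by Yudin [15], come from feasible functions $F$.

Samorodnitsky [12] asked how far this method can go. He bounded $N_{LP}$ from above and found that $N_{LP}(n,k)=\Theta(k^{n-1})$ for fixed $n$. Bondarenko, Radchenko and Viazovska [2] proved that $N(n,k)$ has the same order, so in this regime the question is about the constant. For $k/n\to\iota>0$, Salmon [11] recently determined the exponent of the program:

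$$\frac1n\log N_{LP}(n,k)\to R^{\rm des}(\iota):=\min_{\ell>0}\Big[\log\sum_{r\ge0}e^{-\ell r(r+1)/2}+\frac{\ell\,\iota(1+\iota)}2\Big].\tag{2}$$

To our knowledge, (1) gives the best known exponential rate for designs in both regimes. We prove that it is not the true rate in either.

**Theorem 1.1.** *For every $\varepsilon>0$ there is $c>0$ such that, for all sufficiently large $n$ and all $\varepsilon n\le k\le n/\varepsilon$,*
$$N(n,k)\ge e^{cn}N_{LP}(n,k).$$

**Theorem 1.2.** *There is an absolute constant $c>0$ such that, for every sufficiently large $n$,*
$$\liminf_{k\to\infty}\frac{N(n,k)}{N_{LP}(n,k)}\ge e^{cn}.$$

We do not compute the constants, and we do not treat the intermediate range in which $n$ and $k/n$ grow together. In explicit terms the results read as follows.

**Corollary 1.3.** *If $k/n\to\iota\in(0,\infty)$, then $\liminf\frac1n\log N(n,k)>R^{\rm des}(\iota)$.*

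**Corollary 1.4.** *There is $c>0$ such that, for every sufficiently large $n$,*
$$\liminf_{k\to\infty}\frac{N(n,k)}{k^{n-1}}\ge\Big(\frac{\sqrt{\pi e/2}+c}{n}\Big)^{n-1}.$$

The first corollary follows from Theorem 1.1 and (2). The second is proved together with Theorem 1.2.

The closest earlier work is that of Zubrilina [16], who improved the Cohn–Elkies sphere packing bound [3] exponentially. We follow her plan. One shows that a certain oscillating sum over pairs of points must cancel, and then uses an auxiliary function that violates the sign condition at that frequency. Her proof of cancellation uses the minimum distance of a packing, which passes to subsets. A design has no prescribed minimum distance, and its subsets are not designs.

Two ingredients overcome this. Proposition 4.2 gives sharp upper bounds on the harmonic moments of every subset of a design. Lemma 5.2, valid for any measure, turns these bounds into cancellation at every ratio $k/n$. That lemma is in the spirit of approximate duality [1]. The potential in Section 2 is, up to normalization, the solution of Salmon's obstacle problem for spherical codes [10]. Saddle point proofs of positivity for auxiliary functions appear in [8] and [16].

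Section 2 collects the analytic facts, and Section 3 bounds $N_{LP}$ from above. Sections 4 and 5 study the inner products in a design. Theorems 1.1 and 1.2 are proved in Sections 6 and 7.

## 2 Preliminaries

**Asymptotic notation.** Until Section 7, $\lambda=(n-2)/2$ and $n\to\infty$ along some sequence. Positive constants $c,C$ do not depend on $n$. We write $X\lesssim X'$ if $X\le e^{o(\lambda)}X'$, and $X\approx X'$ if $X=e^{o(\lambda)}X'$.

For functions, $f(t)\lesssim e^{\lambda A(t)}$ means that $f(t_n)\lesssim e^{\lambda A(t)}$ whenever $t_n\to t$, and likewise for $\approx$. The value $A(t)=-\infty$ means decay faster than every exponential. For sequences indexed by $j$, the limit variable is $\nu=\lim(1+j/\lambda)\in[1,\infty)$.

Given nonnegative measures of mass at most $e^{C\lambda}$ on an interval, pass to a subsequence along which $\frac1\lambda\log$ of the mass of each relatively open rational interval converges. The infimum of these limits over intervals containing $t$ is the *rate* $H(t)$. It is upper semicontinuous, and Laplace's principle holds: on a compact interval, for continuous $A$, the integral of $e^{\lambda A}$ has exponent $\max(H+A)$.

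**Bessel functions** [7, 14]. Let $\Pi=\{\operatorname{Re}p>0\}$ and $\hat F(p)=\int F(t)e^{\lambda pt}d\sigma(t)$. Then

$$\hat P_j(p)=\Gamma(\lambda+1)\Big(\frac2{\lambda p}\Big)^\lambda I_{\lambda+j}(\lambda p),\qquad \Gamma(\lambda+1)(2/\lambda)^\lambda\approx(2/e)^\lambda.\tag{3}$$

Put
$$\eta_\nu(p)=\sqrt{\nu^2+p^2}+\nu\log\frac p{\nu+\sqrt{\nu^2+p^2}}=p-\frac{\nu^2}{2p}+O(p^{-3}).$$
Locally uniformly in $\Pi$ we have $\frac1\lambda\log I_{\lambda+j}(\lambda p)\to\eta_\nu(p)$ and $\frac1\lambda\log K_{\lambda+j}(\lambda p)\to-\eta_\nu(p)$. The bound $|K_{\lambda+j}(\lambda p)|\lesssim e^{-\lambda\operatorname{Re}\eta_\nu(p)}$ holds on all of $\overline\Pi\setminus\{0\}$. Also $\operatorname{Re}\eta_\nu(iy)\le0$, and $|J_{\lambda+j}(x)|\le\min(1,x)$ for $x\ge0$.

**The potential.** Let $\mathbf K,\mathbf E$ be the complete elliptic integrals of modulus $\vartheta\in(0,1)$. Set $b=2\mathbf K/\pi$, $a=\vartheta b$ and $a_*^2=b^2(1-\mathbf E/\mathbf K)$. On $\overline\Pi$ define
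$$s(p)=\int_0^p\frac{(q^2+a_*^2)\,dq}{\sqrt{(q^2+a^2)(q^2+b^2)}},\qquad U(p)=\int_0^p\frac{s(q)}q\,dq,\qquad V(p)=(s(p)+1)^2-p^2.$$
The choice of $a_*\in(0,a)$ gives $s(ia)=0$, and Legendre's relation gives $s(ib)=-1$. Following the integrand along the imaginary axis, we find

$$s(iy)\in i\mathbf R_+\ \ (0<y<a),\qquad s(iy)\in(-1,0)\ \ (a<y<b),\qquad s(iy)\in-1+i\mathbf R_+\ \ (y>b).\tag{4}$$

Since $s'$ is even near infinity, for some $Y>0$ and $\nu_Y^2=a^2+b^2-2a_*^2$ we have

$$U(p)=p-\log p+\log Y-\frac{\nu_Y^2}{2p}+O(p^{-3}).\tag{5}$$

Let $u=\operatorname{Re}U$, extended to $\mathbf C$ by $u(-p)=u(p)$, and let $t_Y=U'(0)=a_*^2/(ab)$. We write $U_Y,u_Y$ when the parameter varies.

**Lemma 2.1.**

1. *We have $u(iy)\le\min(0,\log(Y/|y|))$, with equality exactly for $|y|\notin(a,b)$, and $a<Y<b$. The function $u(iy)+\log y$ is nondecreasing for $y>0$.*
2. *We have $u(p)=\int_0^\infty\log|1+p^2/y^2|\,\rho(y)\,dy$, where $\rho\ge0$ is bounded and continuous, positive on $(0,a)$, zero on $[a,b]$, and of exact order $\sqrt{a-y}$ as $y\uparrow a$. Also $U'(p)=O(|p-ia|^{1/2})$.*
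3. *$U'$ and $V$ have positive imaginary part in the open first quadrant. On $(0,\infty)$ they increase, with positive derivatives, from $t_Y$ to $1$ and from $1$ to $\nu_Y^2$ respectively. For $x>0$, $u(x+iy)$ strictly decreases in $|y|$.*
4. *If $\tilde u$ is subharmonic on $\mathbf C$, $\tilde u\le|\operatorname{Re}p|+C$ and $\tilde u(iy)\le\min(0,\log(Y/|y|))$, then $\tilde u\le u$.*
5. *As $\vartheta$ runs over $(0,1)$, $Y$ increases continuously from some $Y_0$ to $\infty$, and $\nu_Y$ from $1$ to $\infty$. Also $t_Y\to0$ as $Y\to Y_0$. For $Y'<Y$ in a compact range and $p>0$,*
$$\frac2\pi\arctan\frac pC\le\frac{U_Y(p)-U_{Y'}(p)}{\log(Y/Y')}\le\frac2\pi\arctan Cp.\tag{6}$$

**Proof:** Part 1 follows from (4), (5) and $\frac d{dy}u(iy)=\operatorname{Re}s(iy)/y$.

The normal derivative of $u$ on the imaginary axis is $\pi\rho(y):=\operatorname{Im}s(iy)/y$. Thus the difference of the two sides in part 2 is harmonic on $\mathbf C$. It is even, vanishes at $0$, and is bounded on one side by $C(1+|p|)$, so it is zero. The behaviour at $ia$ is read off from $s'$.

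The functions $U'=s/p$ and $V$ are bounded in the quadrant. By (4), their imaginary parts are nonnegative on its boundary and zero on the real axis. The maximum principle and Hopf's lemma give part 3.

In part 4, the Phragmén–Lindelöf principle in each half-plane gives $\tilde u\le|\operatorname{Re}p|-\log(1+|p|)+C$. Hence $\tilde u-u$ is bounded above. It is nonpositive on $\{iy:|y|\notin(a,b)\}$ and subharmonic elsewhere, so it is nonpositive everywhere.

By parts 1 and 4, $Y$ determines $u$ and hence $\vartheta$. So the continuous map $\vartheta\mapsto Y$ is monotone, and the limits follow from the formulas for $a,b,a_*$. Part 4 also gives $0\le u_Y-u_{Y'}\le\log(Y/Y')$. On the imaginary axis, the first inequality is an equality near $0$ and the second near $\infty$. Poisson's formula gives (6). Letting $p\to\infty$ in (6) shows that $\nu_Y>\nu_{Y'}$. ∎

For $|t|\le1$ and $\nu\ge1$ put
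$$R(Y)=\log\frac{eY}2,\qquad A_Y(t)=\inf_{p\ge0}\big[U_Y(p)-p|t|\big],\qquad B_Y(\nu)=\inf_{p>0}\Big[U_Y(p)+\log\frac{ep}2-\eta_\nu(p)\Big].$$
Then $A_Y=0$ on $[-t_Y,t_Y]$, and $A_Y$ decreases to $-\infty$ as $|t|\to1$. The derivative of the last bracket has the sign of $V(p)-\nu^2$. So $B_Y$ increases from $0$ to $R(Y)$ on $[1,\nu_Y]$ and is constant afterwards. For $1<\nu<\nu_Y$ its infimum is attained at a unique nondegenerate minimum.

**Corollary 2.2.**

1. *$A_Y$ and $B_Y$ are nondecreasing in $Y$, while $A_Y-\log Y$ and $B_Y-\log Y$ are nonincreasing. For $|t|<1$, $A_Y(t)-\log Y$ is strictly decreasing.*
2. *$A_{Y'}(t_Y)=o(Y-Y')$ as $Y'\uparrow Y$, and $R(Y')-B_{Y'}(\nu_Y)=o(Y'-Y)$ as $Y'\downarrow Y$.*

**Proof:** Part 1 follows from (6), since for $|t|<1$ the infimum defining $A_Y(t)$ is attained at a finite $p$. In part 2 the minimizing $p$ tends to $0$ and to $\infty$ respectively. At these ends the ratio in (6) tends to $0$ and to $1$. ∎

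**Auxiliary functions.**

**Lemma 2.3.** *Let $\tilde u(p)=\int_0^\infty\log|1+p^2/y^2|\,\tilde\rho(y)\,dy$, where $\tilde\rho\ge0$ is bounded, and suppose $\tilde u\le u+C$. Let $y_1<y_2<\dots$ have counting function $\lfloor\lambda\int_0^y\tilde\rho\rfloor$, and let $\Phi(p)=\prod(1+p^2/y_i^2)$. Then*
$$\log|\Phi(p)|\le\lambda\tilde u(p)+O(\log(\lambda+|p|)),$$
*with equality for $|\operatorname{Re}p|\ge2/\lambda$. Moreover $\Phi=\hat F$ for a real even $F$, and for every real $x$,*
$$F(t)w(t)=\frac\lambda{2\pi i}\int_{\operatorname{Re}p=x}\Phi(p)e^{-\lambda pt}\,dp.\tag{7}$$

**Proof:** Let $|\operatorname{Re}p|\ge2/\lambda$. The counting function differs from $\lambda\int_0^y\tilde\rho$ by at most $\min(1,C\lambda y)$. On $(0,1/\lambda]$ the derivative of $\log|1+p^2/y^2|$ is $O(1/y)$. On $[1/\lambda,\infty)$ this function is $O(\log(\lambda+|p|))$ and has at most two intervals of monotonicity. Integration by parts gives the estimate.

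The upper bound extends to the remaining strip, because $|\Phi|$ increases with $|\operatorname{Re}p|$ and $\tilde u$ has bounded horizontal derivative. The last claim is the Paley–Wiener theorem. ∎

**Lemma 2.4.** *Let $\tilde u:\overline\Pi\to(-\infty,\infty]$ be continuous, finite off $0$, harmonic in $\Pi$ and invariant under conjugation. Suppose that $\tilde u-\operatorname{Re}p+\log|p|$ has a finite limit at infinity, and that $\tilde u(iy)+\log y$ is nondecreasing for $y>0$. If $|\hat F(\pm p)|\lesssim e^{\lambda\tilde u(p)}$ on $\overline\Pi$, then*
$$|F_j|\lesssim\exp\Big(\lambda\inf_{p>0}f(p)\Big),\qquad f(p)=\tilde u(p)+\log\frac{e|p|}2-\operatorname{Re}\eta_\nu(p).$$

**Proof:** Let $\Theta(p)=(\lambda p/2)^\lambda\big(\hat F(p)+(-1)^j\hat F(-p)\big)/(2\Gamma(\lambda+1))$. For $y_0>0$ and any path $\gamma$ through $\Pi$ from $-iy_0$ to $iy_0$,

$$\frac{F_j}{2(\lambda+j)}=\frac1{\pi i}\int_\gamma\Theta(p)K_{\lambda+j}(\lambda p)\frac{dp}p+e^{-i\pi(\lambda+j)/2}\int_0^{y_0}\Theta(iy)J_{\lambda+j}(\lambda y)\frac{dy}y.\tag{8}$$

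Both sides are continuous on $L^1(\sigma)$, so it suffices to check $F=P_l$ with $l\equiv j\pmod2$, for which $\Theta=I_{\lambda+l}(\lambda p)$. The connection formulas between $K$ and the Hankel functions show that the right side does not depend on $y_0$. As $y_0\to\infty$ its first term tends to zero, since $IK=O(1/|p|)$. Finally $\int_0^\infty J_{\lambda+l}J_{\lambda+j}\,dy/y=\delta_{lj}/(2(\lambda+j))$.

Fix $p_1>0$ and $\varepsilon>0$. We find a path on which $f<f(p_1)+2\varepsilon$. If $f(\infty)<f(p_1)+2\varepsilon$, take a large semicircle. Otherwise the component of $\{f<f(p_1)+\varepsilon\}$ containing $p_1$ is bounded, and by the minimum principle it reaches the imaginary axis. Join $p_1$ within it to a point $\pm iy_0\ne0$, and add the conjugate path.

The first integral in (8) is now $\lesssim e^{\lambda(f(p_1)+2\varepsilon)}$. The second is $\lesssim e^{\lambda f(iy_0)}$, by the monotonicity assumption and $\operatorname{Re}\eta_\nu(iy_0)\le0$. ∎

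**Lemma 2.5.** *For every $Y>Y_0$ there is a real function $F^Y$ with*
$$|F^Yw|(t)\lesssim e^{\lambda A_Y(t)},\qquad|F^Y_j|\lesssim e^{\lambda B_Y(\nu)},$$
*such that $F^Yw(t)\approx e^{\lambda A_Y(t)}$ for $t_Y<|t|<1$, and $F^Y_j\approx e^{\lambda B_Y(\nu)}$ for $1<\nu<\nu_Y$. In particular, these last quantities are positive.*

**Proof:** Apply Lemma 2.3 to $u$. The upper bounds for $F$ follow from (7), Lemma 2.1(3) and Lemma 2.4.

For $t_Y<t<1$, take $x$ in (7) with $U'(x)=t$. Near $x$, the function $\frac1\lambda\log\Phi$ is real on the real axis and converges to $U$ with all derivatives. Also $U''(x)>0$, and the rest of the vertical line contributes exponentially less. Move the line to the exact real critical point. Laplace's method gives $Fw(t)\approx e^{\lambda A_Y(t)}$.

For even $j$ and $1<\nu<\nu_Y$, start the path in (8) with a short vertical segment through the minimum of $f$ on $(0,\infty)$. At its ends $f$ is strictly smaller than this minimum. Continue from there to the imaginary axis as in the last proof. Everything but the segment is negligible, and Laplace's method gives $F_j\approx e^{\lambda B_Y(\nu)}$.

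Finally let $F^Y=(1+t)F$. The recurrence $tP_j=\frac{j+2\lambda}{2j+2\lambda}P_{j+1}+\frac j{2j+2\lambda}P_{j-1}$ extends the estimates to odd $j$. ∎

## 3 An upper bound on $N_{LP}(n,k)$

In Sections 3–6, $1+k/\lambda$ converges to a limit in $(1,\infty)$, and $Y$ is the parameter for which $\nu_Y$ is this limit. We write $A,B,R$ for $A_Y,B_Y,R(Y)$. The next statement is the upper bound of [11] in our coordinates. We include a short proof.

**Proposition 3.1.** $N_{LP}(n,k)\lesssim e^{\lambda R}$.

**Proof:** Fix $Y'>Y$ and let $S=(\lambda Y'/2)^\lambda/\Gamma(\lambda+1)\approx e^{\lambda R(Y')}$. Suppose that a feasible $F$ has $\sum|F_j|\ge S$, and scale it down so that equality holds.

Then $\int|F|\,d\sigma\le1$, and (3) gives $|\hat F(iy)|\le\min(1,(Y'/|y|)^\lambda)$. By Lemma 2.1(4), $|\hat F|\le e^{\lambda u_{Y'}}$. By Lemma 2.4, $\sum_{j\le k}|F_j|\lesssim e^{\lambda B_{Y'}(\nu_Y)}$, which is exponentially smaller than $S$. But $F(1)\ge0$ and the sign conditions give $S\le2\sum_{j\le k}|F_j|$.

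So for large $n$ every feasible $F$ has $F(1)<S$. Let $Y'\downarrow Y$. ∎

## 4 The distance distribution of a design

For a design $\mu$ of strength $k$, let $g$ be the law of $\langle x,x'\rangle$ under $\mu\times\mu$. A *weight* is a complex measurable function $\alpha$ with $|\alpha|\le1$. Put
$$g_j^\alpha=\iint P_j(\langle x,x'\rangle)\alpha(x)\overline{\alpha(x')}\,d\mu\,d\mu\in[0,1],\qquad g_j=g_j^1.$$
Thus $g_1=\dots=g_k=0$. The *cut norm* of a kernel is
$$\|X\|=\sup_{\alpha,\beta}\Big|\iint X(x,x')\alpha(x)\beta(x')\,d\mu\,d\mu\Big|,$$
the supremum being over weights. A function $F(t)$ is identified with the kernel $F(\langle x,x'\rangle)$.

Call $\mu$ *smooth* if its density with respect to the uniform measure has squared $L^2$ norm at most $e^{C\lambda}$. Then $\sum d_jg_j^\alpha\le e^{C\lambda}$, and $dg=h\,d\sigma$ with $h\le e^{C\lambda}$. The function $h^\alpha=\sum d_jg_j^\alpha P_j$ satisfies $|h^\alpha|\le h$. For $F\in L^1(\sigma)$,

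$$\int Fw\,h^\alpha\,dt=\sum_jF_jg_j^\alpha,\qquad\|F\|\le\sup_\alpha\sum_j|F_j|g_j^\alpha,\tag{9}$$

the second statement by Cauchy–Schwarz.

Every $F$ to which we apply (9) has $|Fw|\le e^{C\lambda}$, and $Fw$ decays faster than every exponential at $t=\pm1$. We have
$$\frac{|F_j|}{d_j}\le\int_{|t|>1-\delta}|F|\,d\sigma+d_j^{-1/2}\max_{|t|\le1-\delta}|F|,$$
and $d_j\ge L^\lambda$ for $j>L\lambda$. So for small $\delta$ and large $L$, the ranges $|t|>1-\delta$ and $j>L\lambda$ contribute at most $e^{-\lambda}$ to (9). We ignore them from now on.

Let $\mu$ be smooth. Let $H$ be the rate of $h\,dt$, and let $G^\alpha$ be the rate of $\sum g_j^\alpha\delta_{1+j/\lambda}$, where $\alpha$ may depend on $n$. Then $H(0)\le0$, $G^\alpha\le0$, and $G^\alpha(\nu)\to-\infty$ as $\nu\to\infty$. For $Z>Y_0$ put
$$\mathcal A(Z)=\max\{0,\max(H+A_Z)\},\qquad\mathcal B^\alpha(Z)=\max\{0,\max(G^\alpha+B_Z)\}.$$
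Both functions are nondecreasing, and become nonincreasing when $\log Z$ is subtracted. In particular they are continuous.

**Lemma 4.1.** $\mathcal B^\alpha\le\mathcal A=\mathcal B^1$.

**Proof:** Suppose $\mathcal A(Z)>\mathcal B^1(Z)$, and apply (9) to $F^Z$ with $\alpha=1$. If all maximizers of $H+A_Z$ had $|t|>t_Z$, the positivity in Lemma 2.5 would make the integral $\approx e^{\lambda\mathcal A(Z)}$. But the sum is $\lesssim e^{\lambda\mathcal B^1(Z)}$. So some maximizer has $|t|\le t_Z$.

For $Z'<Z$ this gives $\mathcal A(Z')\ge\mathcal A(Z)+A_{Z'}(t_Z)$. By Corollary 2.2, the left derivative of $\mathcal A$ vanishes wherever $\mathcal A>\mathcal B^1$. Since $\mathcal B^1$ is nondecreasing, the strict inequality persists on all of $(Y_0,Z]$, and $\mathcal A$ is a positive constant there. As $t_{Z'}\to0$, the rate $H$ takes this value at points tending to $0$. This contradicts $H(0)\le0$.

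Now suppose $\mathcal B^\alpha(Z)>\mathcal A(Z)$. The integral in (9) is $\lesssim e^{\lambda\mathcal A(Z)}$ in absolute value. The point $\nu=1$ is not a maximizer of $G^\alpha+B_Z$, since $B_Z(1)=0$. The positivity of the coefficients $F^Z_j$ therefore forces a maximizer with $\nu\ge\nu_Z$.

By Corollary 2.2, the right derivative of $\mathcal B^\alpha(Z)-\log Z$ vanishes wherever $\mathcal B^\alpha>\mathcal A$. Since $\mathcal A(Z)-\log Z$ is nonincreasing, this inequality persists on $[Z,\infty)$. So $G^\alpha$ takes one finite value at points tending to infinity, a contradiction. ∎

**Proposition 4.2.** *For a smooth design of strength $k$ and any weights $\alpha$,*
$$H+A\le0\qquad\text{and}\qquad g_j^\alpha\lesssim e^{-\lambda B(\nu)}.$$

**Proof:** The rate $G^1$ equals $-\infty$ on $(1,\nu_Y)$. For $Z\le Y$, therefore,
$$\mathcal A(Z)=\mathcal B^1(Z)=\max\Big\{0,\ R(Z)+\max_{\nu\ge\nu_Y}G^1(\nu)\Big\}.$$
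If $\mathcal A(Y)>0$, then $\mathcal A(Z)-\log Z$ is constant just to the left of $Y$. But $H+A_Y$ has a maximizer with $|t|<1$, and there $A_Z(t)-\log Z$ is strictly decreasing. So $\mathcal A(Y)=0$, and then $\mathcal B^\alpha(Y)=0$. This holds along every subsequence on which the rates exist. ∎

## 5 An oscillating kernel

For $z,z'\in\mathbf R^n$ let $E(z,z')=e^{-i\lambda a\langle z,z'\rangle}$. On the sphere this is $E(t)=e^{-i\lambda at}$. We show that $\|E\|$ is exponentially small for smooth designs. In the first two lemmas, $\mu$ is an arbitrary probability measure on the sphere and $n$ is large.

**Lemma 5.1.** *Let $m\ge\max(3,a^2)$ be an integer, and let $D\ge1$. Let $\xi$ be a complex measure of total variation at most one on the ball $|y|\le D$, with*
$$\int\Big|\int E(x,y)\,d\xi(y)\Big|\,d\mu(x)\ge e^{-\lambda/m^2}.$$
*Then there are probability densities $q,q'$ on $\mathbf R^n$, a weight $\beta$, and a function $0\le\pi(x,z)\le\min\{q(z),q'(z-x)\}$ vanishing for $|z|>m+1$, such that*
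$$\iint\pi(x,z)\Big|\int E(z,y)\beta(y)\,d\xi(y)\Big|\,d\mu(x)\,dz\ge(mD)^{-C\lambda/m}.$$
*Here $C$ is absolute.*

**Proof:** For a suitable weight $\alpha$, the function $\psi(y)=\int E(x,y)\alpha(x)\,d\mu(x)$ has $\int|\psi|\,d|\xi|\ge e^{-\lambda/m^2}$. By Hölder's inequality, $\int|\psi|^m\,d|\xi|\ge e^{-\lambda/m}$. Choose $\beta$ with $\beta\psi^m\,d\xi=|\psi|^m\,d|\xi|$, and put $\phi(z)=\int E(z,y)\beta(y)\,d\xi(y)$.

Let $z_0$ be a centered Gaussian vector with covariance $(mD)^{-2}n^{-1}I$. Let $z_i=z_0+x_1+\dots+x_i$, where the $x_i$ are independent samples from $\mu$, and let $q_i$ be the density of $z_i$. Since $\mathbb E\,E(z_0,y)\ge e^{-\lambda/m}$ for $|y|\le D$,
$$\mathbb E|\phi(z_m)|\ge\mathbb E\big[\alpha(x_1)\cdots\alpha(x_m)\phi(z_m)\big]\ge e^{-2\lambda/m}.$$

Outside an event of probability $2e^{-\lambda}$, we have $|z_0|\le1$ and $q_m(z_m)\ge e^{-\lambda}/\operatorname{vol}\{|z|\le m+1\}$. Then $q_0(z_0)/q_m(z_m)\le(mD)^{C\lambda}$. So for some $i$,
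$$q_{i-1}(z_{i-1})\le(mD)^{C\lambda/m}q_i(z_i),\qquad|z_i|\le m+1.$$
Fix an $i$ for which this event contributes at least $e^{-2\lambda/m}/(2m)$ to $\mathbb E|\phi(z_m)|$. Fix values of $x_{i+1},\dots,x_m$ that preserve this bound, and absorb $E(x_{i+1}+\dots+x_m,y)$ into $\beta(y)$.

The pair $(x_i,z_i)$ has density $q_{i-1}(z-x)$ with respect to $d\mu\,dz$. So $\pi(x,z)=\min\{q_i(z),q_{i-1}(z-x)\}$, restricted to $|z|\le m+1$, has the required property. ∎

**Lemma 5.2.** *For every $\delta>0$ there is $\varepsilon=\varepsilon(\delta,a)>0$ with the following property. If $\|E\|\ge e^{-\varepsilon\lambda}$, then every integrable kernel $\Psi$ satisfies*
$$\|1-\Psi\|+\|E\Psi\|\ge e^{-\delta\lambda}.$$

**Proof:** Take $m$ large and $\varepsilon=m^{-6}$. Apply Lemma 5.1 with parameters $m^3$ and $D=1$, taking for $\xi$ a weight times $\mu$. We get $\pi$, with the lower bound $m^{-3C\lambda/m^3}\ge e^{-\lambda/m^2}$.

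It follows that the measure $(\int\pi(x,z)\,d\mu(x))\,dz$, multiplied by a suitable phase, satisfies the hypothesis of Lemma 5.1 with parameters $m$ and $D=m^3+1$. A second application gives $\pi'$ and weights $\beta_1,\beta_2$ such that the functional
$$\Lambda(X)=\int X(x,x')E(z,z')\beta_1(z)\beta_2(z')\pi(x,z)\pi'(x',z')\,d\mu(x)\,d\mu(x')\,dz\,dz'$$
has $\Lambda(1)\ge m^{-5C\lambda/m}\ge e^{-\delta\lambda}$.

Fixing $z,z'$ and using $\pi(x,z)\le q(z)$, and likewise for $\pi'$, we get $|\Lambda(X)|\le\|X\|$. Alternatively, substitute $z=y+x$ and $z'=y'+x'$, so that
$$E(z,z')=E(x,x')E(x,y')E(y,x')E(y,y').$$
Fixing $y,y'$ and using $\pi(x,y+x)\le q'(y)$, we get $|\Lambda(X)|\le\|EX\|$. Apply these two bounds to $\Lambda(1)=\Lambda(1-\Psi)+\Lambda(\Psi)$. ∎

We return to smooth designs. The next lemma describes functions whose transform is small except near $\pm ia$.

Let $t_0<t_Y$ be small in terms of $Y$, and let $r,\kappa>0$ satisfy $r+\kappa\le t_0^2$. Let $p_0\in(0,\infty]$ and $t_1=U'(p_0)$. Denote by $\Delta$ the union of the open discs of radius $r$ about $\pm ia$.

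**Lemma 5.3.** *Suppose that $|\hat F|\le(\lambda+|p|)^Ce^{\lambda(u+C)}$ and*
$$\begin{aligned}|\hat F(p)|&\lesssim e^{\lambda(U(|\operatorname{Re}p|)-\kappa)}&&(p\notin\Delta,\ |\operatorname{Re}p|\le p_0),\\ |\hat F(p)|&\lesssim e^{\lambda(t_0|\operatorname{Re}p|-\kappa)}&&(p\in\partial\Delta).\end{aligned}\tag{10}$$
*Then $|Fw|\lesssim e^{-\kappa\lambda}$ for $|t|\ge t_0$, and $|Fw|\lesssim e^{\lambda(A-\kappa)}$ for $t_0\le|t|\le t_1$.*

*There is also an even polynomial $q$ with nonnegative coefficients, of degree at most $11t_0^2\lambda$, with $q(1)\le e^{t_0\lambda}$ and $\int q\,dg\le2$, such that*
$$\int\big|F\,\mathbf 1_{|t|\le t_1}-q\varphi\big|\,dg\lesssim e^{-\kappa\lambda},\qquad\varphi(t)=\frac\lambda{2\pi}\int_{||y|-a|\le r}\hat F(iy)e^{-i\lambda yt}\,dy.\tag{11}$$
*This holds for every smooth design of strength $k$, and in particular for $g=\sigma$.*

**Proof:** Let $t\ge t_0$ and $0\le x\le p_0$. In (7), replace the parts of the line inside $\Delta$ by the arcs of $\partial\Delta$ to their right. On these arcs,
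$$(t_0-t)\operatorname{Re}p\le(t_0-t)x\le U(x)-tx.$$
So $|Fw|(t)\lesssim e^{\lambda(U(x)-tx-\kappa)}$. This gives both pointwise bounds, and negative $t$ is symmetric. By (10) and the maximum principle in $\Delta$, we also have $|Fw-\varphi|\lesssim e^{-\kappa\lambda}$ and $|Fw|\lesssim e^{r\lambda}$ for all $t$.

Let $q$ be the Taylor polynomial of $1/w$ of degree $2\lceil5t_0^2\lambda\rceil$. Then $0\le wq\le1$. Since $\deg q\le k$, this gives $\int q\,dg=\int q\,d\sigma\le2$. Also $q(1)\le t_0^{-\deg q}/w(t_0)\le e^{t_0\lambda}$. For $|t|\le t_0$,
$$1-wq\le2^{-5t_0^2\lambda}\,w(t)/w(\sqrt2\,t)\le e^{-t_0^2\lambda}.$$

Now write $F\mathbf 1_{|t|\le t_1}-q\varphi=F(\mathbf 1_{|t|\le t_1}-wq)+q(Fw-\varphi)$. The second term, and the first on $|t|>t_1$, are $\lesssim e^{-\kappa\lambda}q$ in absolute value. On $|t|\le t_1$ we have $|Fw|(1-wq)\lesssim e^{\lambda(A-\kappa)}$, and Proposition 4.2 applies. ∎

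**Proposition 5.4.** *There is $c_0>0$, depending only on $Y$, such that $\|E\|\lesssim e^{-c_0\lambda}$ for every smooth design of strength $k$.*

**Proof:** We construct $F$ and $\kappa>0$, independent of the design, such that $\|F\|\lesssim e^{-\kappa\lambda}$ and $\|1-F/E\|\lesssim e^{-\kappa\lambda}$. Lemma 5.2 with $\Psi=F/E$ then gives the claim. We choose $t_0$ small, and then $\delta$ small in terms of $t_0$. The constants $C,C_1,L$ below depend only on $Y$.

*Construction.* Let $\Phi$ be the product that Lemma 2.3 associates with $u$. It has $M=\kappa\lambda+O(1)$ zeros $iy_l$ with $y_l\in[a-\delta,a]$, where $\kappa=\int_{a-\delta}^a\rho$ has exact order $\delta^{3/2}$. Remove them by setting
$$\Phi_1(p)=\Phi(p)\prod_{y_l\in[a-\delta,a]}\frac\delta{p-iy_l}.$$
On $|p-ia|\le3\delta$ we have $u=O(\kappa)$, so $|\Phi_1|\le e^{CM}$ there by the maximum principle. Also $|\Phi_1(ia+\delta/4)|\ge e^{-CM}$, and $\Phi_1$ has no zeros in $|p-ia|<\delta$. By Harnack's inequality, $|\Phi_1|\ge e^{-CM}$ on $|p-ia|\le\delta/2$. On this disc the transform of the constant function satisfies $|\hat1(p-ia)|\le e^{\lambda\delta^2}\le e^M$.

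Let $Q_0$ be the Taylor polynomial of $\hat1(p-ia)/\Phi_1(p)$ at $ia$, of degree $\lfloor M/2\rfloor$. Cauchy's estimates give
$$|\Phi_1Q_0|(p)\le|\Phi(p)|\Big(\frac{C\delta}{|p-ia|}\Big)^{M/2}\qquad(|p-ia|\ge2\delta).$$
Define $F$ by $\hat F=\Phi_1Q_0$, and take $r=L\delta$ with $L$ large. Then $|\hat F|\lesssim e^{\lambda(u-3\kappa)}$ for $|p-ia|\ge r$. Inside this disc, $|u|\le C_1\kappa$ and $|\hat F|\lesssim e^{C_1\kappa\lambda}$.

For small $\delta$, Lemma 2.1 gives $u\le t_0|\operatorname{Re}p|$ on $\overline\Delta$. So Lemma 5.3 applies with $p_0=\infty$. Moreover $|Fw|\lesssim e^{C_1\kappa\lambda}$.

*The norm of $F$.* Let $\omega$ be the bounded harmonic function in $\Pi$ whose value at $iy$ is $1$ for $||y|-a|\le r$, is $0$ for $||y|-a|\ge2r$, and is linear in between. Then $\omega\ge1/2$ on $\Delta\cap\Pi$, and $\omega=O(r)$ on the real axis. The function
$$\tilde u=u-3\kappa+(4C_1+6)\kappa\,\omega$$
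satisfies $|\hat F(\pm p)|\lesssim e^{\lambda\tilde u(p)}$.

On the imaginary axis, the last term of $\tilde u$ has slope $O(\kappa/r)=O(\sqrt\delta)$, while $u(iy)+\log y$ has slope at least $1/(2a)$ near $a$. So Lemma 2.4 applies and gives $|F_j|\lesssim e^{\lambda(B(\nu)-\kappa)}$. By (9) and Proposition 4.2, $\|F\|\lesssim e^{-\kappa\lambda}$.

*The norm of $1-\Psi$.* We have $\hat\Psi(p)=\hat F(p+ia)$, which agrees with $\hat1(p)$ through order $\lfloor M/2\rfloor$ at $0$. Hence $(1-\Psi)_j=0$ for $j\le M/2$.

For larger $j$ we use $P_j(t)=\mathbb E(t+i\sqrt{1-t^2}\,X)^j$, where $X$ is a coordinate of a uniform point on $S^{n-2}$. It gives $|P_j(t)|\le(2t_0^2)^{j/2}+2e^{-\lambda t_0^2}$ for $|t|\le t_0$. So for $j>M/2$,
$$\frac{|\Psi_j|}{d_j}\le\int|F||P_j|\,d\sigma\lesssim e^{-\kappa\lambda}+e^{C_1\kappa\lambda}\Big((2t_0^2)^{\kappa\lambda/4}+e^{-\lambda t_0^2}\Big)\lesssim e^{-\kappa\lambda},$$
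by the choice of $t_0$ and then of $\delta$.

In (11), the frequencies near $-a$ contribute $\lesssim e^{-\kappa\lambda}$ to $\varphi$. The rest of $\varphi/E$ is an integral of exponentials $e^{-i\lambda yt}$ with $|y|\le r$. For small $r$, these differ by at most $e^{-\lambda}$ from their Taylor polynomials of degree $\lfloor k/4\rfloor$. So there is a polynomial $Q$ of degree at most $k/2$ such that $\Psi-Q$ has norm $\lesssim e^{-\kappa\lambda}$ in both $L^1(g)$ and $L^1(\sigma)$.

Orthonormal harmonics of degree at most $k/2$ remain orthonormal in $L^2(\mu)$. By Bessel's inequality,
$$\|1-Q\|\le\max_j\frac{|(1-Q)_j|}{d_j}\le\max_j\frac{|(1-\Psi)_j|}{d_j}+\int|\Psi-Q|\,d\sigma\lesssim e^{-\kappa\lambda}.$$
Finally $\|\Psi-Q\|\le\int|\Psi-Q|\,dg\lesssim e^{-\kappa\lambda}$. ∎

## 6 A lower bound on $N(n,k)$ for $k$ proportional to $n$

**Proof of Theorem 1.1.** By compactness and Proposition 3.1, it suffices to exclude a sequence of designs $\mu$ with $1+k/\lambda\to\nu_Y$ and with $N\lesssim e^{\lambda R}$ points.

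*The auxiliary function.* Take $t_0<c_0/4$ small. Take $r\le t_0^2/2$ so small that $a+r<Y$ and $u\le\frac12t_0|\operatorname{Re}p|$ on $\overline\Delta$. Let $\chi\ge0$ be a nonzero smooth function with compact support in $(a-r,a)$, and put
$$W(p)=\int\chi(y)\Big[\frac1{(p-iy)^2}+\frac1{(p+iy)^2}\Big]dy.$$
Then $\operatorname{Re}W(p)=W(0)+\int\log|1+p^2/y^2|\,\chi''(y)\,dy$ is bounded and continuous. It is negative on the imaginary axis outside $\Delta$, and $W(T)\ge cT^{-2}$ for large real $T$.

For small $\varepsilon>0$ the density $\rho+\varepsilon\chi''$ is nonnegative. Apply Lemma 2.3 to it, and multiply the result by $e^{\lambda\varepsilon W(0)}$. This gives a real even $F$ with $|\hat F|\lesssim e^{\lambda(u+\varepsilon\operatorname{Re}W)}$, and with $\approx$ off the imaginary axis. For small $\varepsilon$ it has three properties.

First, (10) holds with $\kappa=c\varepsilon$. Indeed, choose $p_0>0$ so small that $\operatorname{Re}W\le-c$ on $\{|\operatorname{Re}p|\le p_0,\ |\operatorname{Im}p|\le b\}\setminus\Delta$. At all other points occurring in (10), $u$ itself satisfies the inequalities with a fixed margin.

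For $|y-a|\le r$, the power series $q(t)e^{-i\lambda(y-a)t}$ has absolute coefficient sum at most $e^{(t_0+r)\lambda}$. Since $\langle x,x'\rangle^l$ is an inner product of unit vectors, Grothendieck's inequality [9] gives $|\int t^lE\,dg|\le C\|E\|$ for all $l$. Frequencies near $-a$ are handled by conjugation. By Proposition 5.4, $|\int q\varphi\,dg|\lesssim e^{(t_0+2r-c_0)\lambda}$. So by (11), every smooth design of strength $k$ satisfies

$$\Big|\int_{|t|\le t_1}F\,dg\Big|\lesssim e^{-\kappa\lambda}.\tag{12}$$

Second, $F>0$ on compact subsets of $t_1\le|t|<1$ for large $n$. As functions of $1/p$, both $U'$ and $W'$ are holomorphic on the closed disc corresponding to $\operatorname{Re}p\ge p_0/2$, and real on its diameter. By Lemma 2.1(3), (5) and compactness, $|\operatorname{Im}U'|\ge c|\operatorname{Im}(1/p)|$ there, while $|\operatorname{Im}W'|\le C|\operatorname{Im}(1/p)|$. So in this region $U+\varepsilon W$ has the convexity and vertical monotonicity of $U$. Its derivative at $p_0/2$ is below $t_1$, and the saddle point argument of Lemma 2.5 applies.

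Third, $|F_j|\lesssim e^{\lambda R}$. Since $a+r<Y$, the inequality $u+\varepsilon\operatorname{Re}W\le\operatorname{Re}p+\log(Y/|p|)$ holds on the imaginary axis, and hence in $\Pi$. Apply Lemma 2.4 with this majorant.

*Smoothing.* For $T>0$ consider the von Mises–Fisher density $Z_T(t)=e^{\lambda Tt}/\hat1(T)$. Its moments
$$\zeta_j=\int Z_TP_j\,d\sigma=\frac{I_{\lambda+j}(\lambda T)}{I_\lambda(\lambda T)}\approx e^{\lambda(\eta_\nu(T)-\eta_1(T))}$$
decrease in $j$. By Kent's theorem [6], this distribution is infinitely divisible under convolution of zonal measures, in every dimension.

Convolve $\mu$ with a convolution square root of it. The result is a smooth design $\mu_T$ of strength $k$, with moments $g_j\zeta_j$. Its function $h$ satisfies $h\ge Z_T/N$, because $g(\{1\})\ge1/N$. Applying Proposition 4.2 to $\mu_T$ and letting $T\to\infty$ shows that $g_j\lesssim e^{-\lambda R}$ for $k<j=O(\lambda)$.

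*Conclusion.* Fix a large $T$, and let $\tau=\eta_{\nu_Y}(T)-\eta_1(T)=O(1/T)$, so that $\tau>-\kappa$. Apply (9) to $F$ and $\mu_T$, with $\alpha=1$. Since $F_0=\hat F(0)\lesssim e^{-\kappa\lambda}$, the sum satisfies
$$\Big|F_0+\sum_{j>k}F_jg_j\zeta_j\Big|\lesssim e^{\lambda\tau}.$$

In the integral, use (12) on $|t|\le t_1$, and use $F>0$ and $h\ge Z_T/N$ on the rest. For large $T$ we have $\int_{|t|\le t_1}|F|Z_T\,d\sigma\le e^{-\lambda}$. So, up to an error $\lesssim e^{-\kappa\lambda}$, the integral is at least
$$\frac1N\int FZ_T\,d\sigma=\frac{\hat F(T)}{N\,\hat1(T)}\gtrsim\exp\lambda\Big(U(T)+\varepsilon W(T)+\log\frac{eT}2-\eta_1(T)-R\Big).$$
By (5), this exponent is $\tau+\varepsilon W(T)+O(T^{-3})$. It exceeds $\tau$ for large $T$, a contradiction. ∎

## 7 A lower bound on $N(n,k)$ for fixed $n$

In this section $d=n-1$ and $\lambda=d/2$. A hat now denotes the Fourier transform on $\mathbf R^d$, with kernel $e^{-2\pi i\langle x,\xi\rangle}$. Let $\mathbb B$ be the open ball of radius $\sqrt d/\pi$, and let $\gamma_s(x)=s^\lambda e^{-\pi s|x|^2}$.

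A *flat design* is a random nonnegative measure $\mu$ on $\mathbf R^d$, uniformly bounded on unit balls, whose law is invariant under rigid motions, and with $\hat\mu=\delta_0$ on $\mathbb B$. Its pair measure $g$ is defined by
$$\mathbb E\iint\phi(x,x-x')\,d\mu\,d\mu=\iint\phi(x,y)\,dx\,dg(y).$$
It is radial and nonnegative, and $\hat g=\delta_0+S$, where $S\ge0$ vanishes on $\mathbb B$.

**Proposition 7.1.** *There is $c>0$ such that, for large $d$, every flat design has $g(\{0\})\le e^{-cd}$.*

We also use the value of the Cohn–Elkies program [8, Chapter 1, Theorem 1.1], in the following rescaled form. If $\psi$ is a real Schwartz function with $\hat\psi\ge0$ and with $\psi\le0$ outside $\mathbb B$, then $\hat\psi(0)\le e^{o(d)}\psi(0)$, uniformly in $\psi$.

**Proof of Theorem 1.2 and Corollary 1.4.** Fix $d$. Dilate the sphere to radius $\varrho=k/(2\sqrt d)$, and use normal coordinates at a pole. The area of the dilated sphere is $\Omega=e^{o(d)}(\sqrt{\pi e/2}\,k/d)^d$, where the factor $e^{o(d)}$ does not depend on $k$.

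Let $\chi$ be radial, smooth, compactly supported and constant near $0$. As $k\to\infty$,

$$\frac1\Omega\sum_jd_j\,\chi\Big(\frac j{2\pi\varrho}\Big)P_j\Big(\cos\frac{|x|}\varrho\Big)\to\hat\chi(x)\tag{13}$$

locally uniformly, by the Mehler–Heine formula [13]. The left side is $O((1+|x|)^{-d-1})$, uniformly in $k$ [4, Section 2.6]. Degree $k$ corresponds to the boundary of $\mathbb B$.

Let $F$ be feasible in (1). Pass to a subsequence along which $F(1)/\Omega$ converges, and the zonal probability measures with density $F$ converge vaguely to a measure $f$. By (13),
$$\Omega^{-1}\sum_jF_j\,\chi(j/2\pi\varrho)\to\int\chi\hat f.$$
Taking $\chi\ge0$ supported outside $\overline{\mathbb B}$ shows that $\hat f\le0$ outside $\mathbb B$. Taking $\chi=1$ on $\mathbb B$ and letting $\chi\uparrow1$ shows that $\hat f$ is integrable and $\lim F(1)/\Omega\le\int\hat f$.

Multiply $\hat f$ by a wide Gaussian, convolve with a narrow nonnegative positive definite bump, and dilate slightly. This gives admissible functions $\psi$ with $\psi(0)\le1$ and $\hat\psi(0)\to\int\hat f$. Hence
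$$\limsup_{k\to\infty}N_{LP}(n,k)/\Omega\le e^{o(d)}.$$

Now take a design with $N=N(n,k)$ points, apply a random orthogonal map, and give it total mass $\Omega$. Integrating the square of a kernel (13) of degree at most $k/2$ bounds its mass on unit balls uniformly. So along a subsequence it converges in law to a random measure $\mu$, invariant under rigid motions.

By (13), $\mu*\hat\chi=\chi(0)$ for $\chi$ supported in $\mathbb B$. Thus $\mu$ is a flat design. The mass that $\mu\times\mu$ gives to a compact part of the diagonal is upper semicontinuous, so $g(\{0\})\ge\lim\Omega/N$ along the subsequence. By Proposition 7.1, $\liminf_kN(n,k)/\Omega\ge e^{cd}$. Both statements follow. ∎

It remains to prove Proposition 7.1. From now on $d\to\infty$.

**Lemma 7.2.** *There are absolute constants $C$ and $s_1\in(0,1)$ such that, for large $d$, every nonnegative tempered measure $\mu$ with $\hat\mu=\delta_0$ on $\mathbb B$ satisfies $\mu*\gamma_1\le e^{C\lambda}$, and $\mu*\gamma_s\le2$ for $s\le4s_1$.*

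**Proof:** Let $\psi$ be the product of $d$ copies of a fixed even Schwartz probability density with spectrum in $[-1/4,1/4]$. Then $\mu*\psi*\gamma_1=1$. By evenness, $\psi*\gamma_1\ge\gamma_1\int\psi\gamma_1\ge e^{-C\lambda}\gamma_1$. This gives the first bound.

Write $\gamma_s=\gamma_1*\gamma_{s'}$, and let $\phi$ be the part of $\sqrt{\gamma_{s'}}$ with frequencies $|\xi|\le\sqrt d/8$. For small $s$, the Gaussian tail bound gives
$$\|\gamma_{s'}-\phi^2\|_1\le2\|\sqrt{\gamma_{s'}}-\phi\|_2\le e^{-C\lambda}.$$
Since $(\mu*\gamma_1)*\phi^2=\int\phi^2\le1$, the second bound follows. ∎

Write radial functions in the variable $v=\pi|x|^2/\lambda$. Lebesgue measure becomes $w(v)\,dv$, where now $w(v)=\lambda^\lambda v^{\lambda-1}/\Gamma(\lambda)\approx(ev)^\lambda$, and $\mathbb B=\{v<2/\pi\}$. Put
$$\theta(z)=\int e^{-\lambda zv}dg,\qquad\Phi_f(p)=\int fw\,e^{-\lambda pv}dv,\qquad\text{so that}\quad\Phi_{\hat f}(p)=p^{-\lambda}\Phi_f(1/p).$$

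The potential and its profile are now
$$U(p)=-\frac2\pi\int_0^p\frac{\arctan q}q\,dq,\qquad A(v)=\inf_{p\ge0}[U(p)+pv].$$
We have $\operatorname{Re}U(iy)=\min(0,-\log|y|)$ and $U(1/p)=U(p)+\log p$. The derivative $U'(p)=-\frac2\pi\int_0^1(1+p^2q^2)^{-1}dq$ has positive imaginary part in the first quadrant. Also $A=0$ on $[2/\pi,\infty)$ and $A(0)=-\infty$.

For $T\ge1$, the smoothed flat design $\mu_T=\mu*\gamma_{2T}$ has pair density $h=g*\gamma_T\le e^{C\lambda}$. Its transform is $\hat h=\delta_0+e^{-\lambda v/T}S$.

**Lemma 7.3.** *The rate $H$ of $h\,dv$ satisfies $H+A\le0$, and $h\le2$ for $v$ larger than a constant depending on $T$. The rate of $dS/w$ is nonpositive. For fixed $b\ge1$, $\theta(b)\lesssim1$.*

**Proof:** The measure $\hat h$ has mass at most $e^{C\lambda}$. The spherical mean of $e^{2\pi i\langle x,\xi\rangle}$ is at most $\Gamma(\lambda)(\pi|x||\xi|)^{1-\lambda}$ in absolute value. So $h\le2$ for large $v$. The mass bound also shows that the rate $G$ of $e^{-\lambda v/T}dS/w$ tends to $-\infty$ at infinity.

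For $Z>0$ define $f$ by $\Phi_f(p)=e^{\lambda U(p/Z)}$. Then $\Phi_{\hat f}(p)=Z^\lambda e^{\lambda U(pZ)}$. Plancherel's theorem for $\Phi_f$ and $\Phi_f'$ gives $\|f\|_1\lesssim1$. As in Lemma 2.5, $fw$ and $\hat fw$ have profiles $A(Zv)$ and $\log Z+A(v/Z)$. They are positive and attain these profiles for $0<v<2/(\pi Z)$ and $0<v<2Z/\pi$ respectively. Estimate (6) holds for $U(p/Z)$, so Corollary 2.2 holds for these profiles.

Define
$$\mathcal A(Z)=\max\{0,\sup_v[H(v)+A(Zv)]\},\qquad\mathcal B(Z)=\max\{0,\sup_v[G(v)+\log Z+A(v/Z)]\}.$$
We repeat the proof of Lemma 4.1, with the identity $\int fh\,dx=1+\int\hat fe^{-\lambda v/T}dS$ in place of (9).

If $\mathcal A(Z)>\mathcal B(Z)$, then $\mathcal A$ is a positive constant on $(0,Z]$, attained for each $Z'$ at a point $v\ge2/(\pi Z')$. This contradicts $h\le2$ for large $v$. If $\mathcal B(Z)>\mathcal A(Z)$, then $G$ takes one finite value at points tending to infinity, which is also impossible. So $\mathcal A=\mathcal B$.

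For $Z\le1$ we have $\mathcal B(Z)=\max\{0,\log Z+\max G\}$. As in Proposition 4.2, this forces $\mathcal A(1)=\mathcal B(1)=0$. Thus $H+A\le0$ and $G\le0$. Letting $T\to\infty$ bounds the rate of $dS/w$. Finally, $b^\lambda\theta(b)=1+\int e^{-\lambda v/b}dS\lesssim b^\lambda$. ∎

In the next lemma, the passage to signed sums and the use of Plancherel's theorem follow [16, Section 2.4]. The counting argument used there for packings is replaced by Lemma 7.2.

**Lemma 7.4.** *For $(s,\tau)$ in a compact subset of $(0,s_1]\times(0,1)$, every flat design satisfies $s^\lambda|\theta(s+i\tau)|\lesssim e^{-c_0\lambda}$, where $c_0>0$ depends only on the subset.*

**Proof:** Let $\nu=\gamma_{2s}\mu$, a random measure of mass at most $2$. Then $s^\lambda\theta(s+i\tau)=\mathbb E\beta$, where $\beta=\iint e^{-i\pi\tau|x-x'|^2}d\nu\,d\nu$. Let $\nu_l$ be the convolution of $l$ factors, alternately $\nu$ and its reflection. For even $m$, two applications of Hölder's inequality give
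$$|\beta|^m\le2^m\int|\hat\nu(\tau y)|\,d\nu_m(y),\qquad|\beta|^{m^2}\le4^{m^2}\beta_m,\qquad\beta_m:=\iint e^{2\pi i\tau\langle y,y'\rangle}d\nu_m\,d\nu_m.$$

For $\omega>0$ put $1/u_l=l/(2s)+1/\omega$ and $X_l=\int(\nu_l*\gamma_\omega)^2/\gamma_{u_l}$. Completing the square gives

$$(\gamma_u*\nu)(x)=(\gamma_u*\gamma_{2s})(x)\cdot(\mu*\gamma_{u+2s})\Big(\frac{ux}{u+2s}\Big).\tag{14}$$

With $u=\omega$ this shows that $\mathbb EX_1=b^\lambda\theta(b)$, where $b=\omega/2+s$. With $u=u_l\le2s$, Lemma 7.2 gives $\gamma_{u_l}*\nu\le2\gamma_{u_{l+1}}$ everywhere. The Cauchy–Schwarz inequality $(f*\nu)^2\le((f^2/\gamma_u)*\nu)(\gamma_u*\nu)$ then yields $X_{l+1}\le4X_l$.

Write $u=u_m$. By continuity we may choose $\omega$ with $\tau^2=\omega^2u/(2\omega-u)$. Then $\omega\ge\tau^2m/(2s)$. Let $\tau'=\tau(1-u/(2\omega))$ and $\phi=(\nu_m*\gamma_\omega)/\sqrt{\gamma_u}$. A Gaussian integration gives
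$$\iint\phi(y)\phi(y')e^{2\pi i\tau'\langle y,y'\rangle}dy\,dy'=\Big(\frac\omega{2\tau'^2}\Big)^\lambda\beta_m.$$
By Plancherel's theorem, the left side is at most $\tau'^{-\lambda}X_m$. So for large $m$, Lemma 7.3 gives
$$\mathbb E\beta_m\lesssim\Big(\frac{2\tau b}\omega\Big)^\lambda=\Big(\tau\Big(1+\frac{2s}\omega\Big)\Big)^\lambda.$$
For a sufficiently large fixed $m$ this is exponentially small. Hence so is $\mathbb E|\beta|$. ∎

**Proof of Proposition 7.1.** We follow Section 6. The function $U$ continues analytically across the segment $(-i,i)$. Choose $\tau<1$ with
$$v_0:=-U'(i\tau)=\frac{2\operatorname{artanh}\tau}{\pi\tau}>\frac1{s_1}.$$
Let $c_0$ be given by Lemma 7.4 for a neighbourhood of $(1/v_0,\tau)$. We choose $\delta,r,\rho,p_0,\varepsilon>0$ in this order, each small in terms of the preceding ones. Put
$$W(p)=\frac1{p+\rho-i\tau}+\frac1{p+\rho+i\tau}-\frac1{p+1},\qquad\Phi=e^{\lambda(U+\varepsilon W)}.$$
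Then $\operatorname{Re}W(iy)<0$ for $||y|-\tau|\ge r$, and $W(T)>0$ for large $T$. Let $\varphi(v)=\frac\lambda{2\pi}\int\Phi(iy)e^{i\lambda yv}dy$. Define $f$ by $fw=e^{-v}\varphi$, so that $\Phi_f(p)=\Phi(p+1/\lambda)$.

Since $\tau+r<1$, the maximum principle gives $|\Phi(p)|\le\min(e^{C\varepsilon\lambda},|p|^{-\lambda})$ in $\Pi$. Hence $|\varphi|\lesssim e^{C\varepsilon\lambda}$ and $|\hat fw|\lesssim1$, uniformly in $v$. Put $v_1=-U'(p_0)$. The saddle point argument of Section 6 gives $f>0$ on compact subsets of $(0,v_1]$.

In the discs of radius $r$ about $\pm i\tau$,
$$\operatorname{Re}(U(p)+pv)=(v-v_0+O(r))\operatorname{Re}p.$$
For $v\le v_0-\delta$, use a line $\operatorname{Re}p=x\in[0,p_0]$ in the inversion formula, passing to the right of these discs as in Lemma 5.3. For $v\ge v_0+\delta$, use the imaginary axis, bent to the left inside the discs but kept within $\operatorname{Re}p\ge-\rho/2$.

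On these contours $\operatorname{Re}(U(p)+pv)\le U(x)+xv$, with $x=0$ in the second case. At each point, either this inequality holds with a fixed margin or $\operatorname{Re}W\le-c$. So, with $\kappa=c\varepsilon$ and for $|v-v_0|\ge\delta$,

$$|\varphi(v)|\lesssim e^{-\kappa\lambda},\qquad\text{and}\qquad|\varphi(v)|\lesssim e^{\lambda(A(v)-\kappa)}\ \text{ if }v\ge v_1,\tag{15}$$

uniformly in $v$. For the remaining window put
$$q(v)=\frac{\lambda-1}\lambda\int_{|sv_0-1|\le2\delta}s^{\lambda-2}e^{-\lambda sv}\,ds.$$
Then $wq$ is the probability that a Gamma variable of shape $\lambda-1$, divided by $\lambda v$, falls in the range of integration. So $0\le wq\le1$, and $1-wq\le e^{-c\delta^2\lambda}$ for $|v-v_0|\le\delta$.

Consider $\mu_T$. By Lemma 7.2, $\int qh\,dx\lesssim1$. By Lemma 7.4, the integral $\int qe^{-v}e^{i\lambda yv}h\,dx$ is $\lesssim e^{-c_0\lambda}$ in absolute value when $||y|-\tau|\le r$. For all other $y$ we have $|\Phi(iy)|\le\min(e^{-\kappa\lambda},|y|^{-\lambda})$. Integrating in $y$ gives $|\int fwq\,h\,dx|\lesssim e^{-\kappa\lambda}$. By (15) and Lemma 7.3, we may replace $wq$ by $\mathbf 1_{v\ge v_1}$, exactly as in Lemma 5.3. Thus
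$$\Big|\int_{v\ge v_1}fh\,dx\Big|\lesssim e^{-\kappa\lambda}.$$

Fix $T$ large. On $v<v_1$ use $f>0$ and $h\ge g(\{0\})\gamma_T$. A small neighbourhood of $v=0$ is negligible, since $A(0)=-\infty$. The integral $\int_{v\ge v_1}|f|\gamma_T\,dx$ is also negligible, and $g(\{0\})\le\theta(1)\lesssim1$. So, up to an error $\lesssim e^{-\kappa\lambda}$,
$$\int fh\,dx\ge g(\{0\})\,T^\lambda\Phi_f(T)\approx g(\{0\})\,e^{\lambda(U(1/T)+\varepsilon W(T))}.$$

On the other hand, Lemma 7.3 and the vanishing of $S$ on $v<2/\pi$ give
$$\int fh\,dx=\hat f(0)+\int\hat f\,e^{-\lambda v/T}dS\lesssim e^{-\kappa\lambda}+e^{-2\lambda/(\pi T)}.$$
By convexity $U(1/T)\ge-2/(\pi T)$, and we may assume $2/(\pi T)<\kappa$. Therefore $g(\{0\})\lesssim e^{-\lambda\varepsilon W(T)}$. The constant $\varepsilon W(T)$ is positive and does not depend on the flat design. ∎
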